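# Accuracy Limits for Stable Feature Attributions: $k$ Features Are Worth About $k^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature attribution is stable if revealing further features never changes the prediction. Multiplicative Smoothing (MuS), due to Xue, Alur and Wong, certifies this for a limited number of added features. We ask how much accuracy full stability must cost when explanations contain $k$ features. For conditionally independent features with bounded likelihood ratios, we prove that every classifier, paired with any attribution method, is wrong or unstable with probability at least $\exp(-O(k^2\log k))$, however many features it reads. We match this up to the logarithm by aggregating the masks of MuS through a random tournament. On noisy votes, the resulting model is correct and fully stable except with probability $\exp(-\Omega(k^2))$, whereas rule lists and sufficient reasons of size $k$ cannot beat $\exp(-O(k))$. We also determine, up to constant factors, the error exponent for very strong features and the excess error for weak ones.

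## 1 Introduction

A classifier may read thousands of features and justify its prediction by displaying a handful. Such an explanation is hard to trust if displaying one more feature reverses the prediction. Xue, Alur and Wong [1] therefore call an explanation *stable* when all of its supersets give the same prediction. Their method, MuS, averages a base classifier over random masks that keep each feature with probability $\lambda$. It certifies a relaxation of stability in which at most $1/(2\lambda)$ features are added, and its cost in accuracy is measured experimentally. Later work reaches larger radii by asking only that most supersets preserve the prediction [2].

This leaves open how far the approach could go with a better method. Suppose we may train any classifier and use any attribution method, but require full stability with $k$ features. How accurate can the model be?

Consider features that are independent noisy copies of the label. A model that reads only $k$ fixed features is stable and has error $\exp(-\Theta(k))$. This looks like a natural limit, since $k$ features can carry a likelihood ratio of only $\exp(O(k))$. On the other hand, the model may choose its explanation after reading all $n$ features, so one might hope that the error vanishes as $n$ grows. We show that both guesses are wrong, and that the exponent is essentially quadratic in $k$. Our contributions are the following:

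- We prove a lower bound of $\exp(-O(k^2\log k))$ on the error of every stable explainable model. The bound does not depend on $n$. It holds as soon as stability is required against $k$ added features, while stability against $k-1$ added features costs no accuracy.

- We construct *Champion Voting*, which makes a MuS model fully stable on almost all of its confident inputs. Its explanations consist of $\ell$ masks, yet its failure probability is at most twice the Hoeffding bound for a vote among $\ell^2$ masks. This matches the lower bound up to a factor $\log k$ in the exponent.

- When features are weak and the Bayes error is constant, we show that the optimal excess error is $\Theta(n/k^2)$ for $\sqrt n\le k\le n/16$.

## 2 Overview

Section 2.1 recalls the framework of [1] and defines the error that we study. Section 2.2 describes the data. Section 2.3 locates the radius at which stability begins to cost accuracy and previews the main result.

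### 2.1 Explainable Models and Certified Error

An *explainable model* $\langle f,\varphi\rangle$ consists of a classifier $f:\mathbb R^n\to[0,1]^m$ and an attribution method $\varphi:\mathbb R^n\to\{0,1\}^n$. All maps are measurable, and ties between classes are broken by a fixed rule. We identify a mask with the set of features that it keeps. We write $\odot$ for the coordinate-wise product and $f(x)\cong f(x')$ for equality of predicted classes. Following [1], the model is

- *consistent* at $x$ if $f(x\odot\varphi(x))\cong f(x)$;
- *incrementally stable* at $x$ with radius $r$ if $f(x\odot\alpha)\cong f(x\odot\varphi(x))$ whenever $\alpha\supseteq\varphi(x)$ and $|\alpha\setminus\varphi(x)|\le r$;
- *stable*, or *fully stable*, at $x$ if this holds with $r=\infty$.

**Definition 2.1.** Fix a size $k\ge1$ and a radius $r$. Let $G_y$ be the set of inputs $x$ at which $f$ predicts $y$, the explanation has $|\varphi(x)|\le k$, and the model is consistent and incrementally stable with radius $r$. For a random labeled input $(x,y)$, the *certified error* is
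$$\operatorname{err}_{k,r}(f,\varphi)=\Pr[x\notin G_y].$$

The definition does not require a certificate to be found, so our lower bounds apply to every sound certification procedure. Since zero denotes a masked feature, our constructions are stated for *complete* inputs, meaning those with no zero coordinate.

### 2.2 Features of Bounded Evidence

Let the label $y$ be uniform on $\{+,-\}$. Given $y$, let the features be independent with laws $\mu_{y,1},\dots,\mu_{y,n}$ on $\mathbb R$. For $\varepsilon>0$, we call the data *$\varepsilon$-bounded* if
$$e^{-\varepsilon}\mu_{-,i}\le\mu_{+,i}\le e^{\varepsilon}\mu_{-,i}\qquad\text{for all } i.$$
This is a naive Bayes model in which no single feature is decisive.

The basic example is the *noisy vote* distribution $V(n,\theta)$, for $0<\theta<1$. Here each $x_i\in\{\pm1\}$ equals $y$ with probability $(1+\theta)/2$, and $\varepsilon=\ln\frac{1+\theta}{1-\theta}$. For fixed $\theta$, its Bayes error tends to zero as $n$ grows.

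### 2.3 Stability Begins to Cost Accuracy at Radius $k$

Below radius $k$, the position of the explanation can simply encode the label, a phenomenon familiar from [3].

**Proposition 2.2.** *Let $2k\le n$ and let $h$ be any two-class classifier. There is a model with explanations of size $k$ that, at every complete input, agrees with $h$, is consistent, and is incrementally stable with radius $k-1$.*

*Proof.* Let $f=h$ on complete inputs. On other inputs, predict $+$ exactly when the first $k$ features are nonzero. Explain class $+$ by the first $k$ features and class $-$ by the next $k$. Every superset of the former gives $+$. Adding $k-1$ features to the latter leaves one of the first $k$ masked, and so gives $-$. ∎

A Lipschitz certificate cannot go beyond radius $k$ for two different classes. It covers removed features as well as added ones, so a radius larger than $k$ reaches the empty mask and forces the class of $f(0)$.

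At radius $k$, explanations of opposite classes constrain each other. The next lemma is the non-clashing argument from machine teaching [4, 5], stated for explainable models.

**Lemma 2.3.** *Let $r\ge k$. If $x\in G_+$ and $x'\in G_-$, then $x$ and $x'$ differ on some feature in $\varphi(x)\cup\varphi(x')$.*

*Proof.* The mask $\alpha=\varphi(x)\cup\varphi(x')$ adds at most $k$ features to either explanation. Thus $f$ predicts $+$ at $x\odot\alpha$ and $-$ at $x'\odot\alpha$, so these two vectors differ. ∎

**Remark 2.4 (Preview of the main result).** On $V(n,\theta)$, with $\theta$ fixed and $n$ arbitrarily large, the least achievable errors are as follows.

| Requirement on explanations of size $k$ | Least error |
|---|---|
| Incremental radius $k-1$ | tends to $0$ with $n$ |
| Incremental radius $k$, or full stability | between $e^{-O(k^2\log k)}$ and $e^{-\Omega(k^2)}$ |
| Fixed features, a rule list, or sufficient reasons | $e^{-\Theta(k)}$ |

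## 3 Champion Voting for Full Stability

We now give the construction. It keeps the base classifier and the mask distribution of MuS, and changes how the masked predictions are combined. Section 3.1 defines the model, and Section 3.2 bounds its error.

### 3.1 Technical Overview of Champion Voting

Let $h$ be a base classifier whose $m$ outputs are class probabilities. Let $\mathcal D$ be a distribution on masks that each keep at most $d$ features, and let
$$g(x)=\mathbb E_{s\sim\mathcal D}\,h(x\odot s)$$
be the smoothed classifier. Fix an integer $\ell\ge1$ and a margin $\gamma\in(0,1)$, and put $\Lambda=\big(4/(1-\gamma^2)\big)^{\ell/2}$. The first two stages below are run once, before any input is seen.

**(Stage 1)** Independently for each class, draw a Poisson$(\Lambda)$ number of *ballots*. A ballot consists of independent masks $s_1,\dots,s_\ell\sim\mathcal D$ and independent uniform thresholds $u_1,\dots,u_\ell\in[0,1]$. Its *support* is $s_1\cup\dots\cup s_\ell$.

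**(Stage 2)** For each pair of ballots of different classes, toss a fair coin to decide which one *beats* the other.

**(Stage 3)** A ballot of class $c$ is *active* at an input $z$ if $z$ is nonzero on its support and $h_c(z\odot s_j)>u_j$ for every $j$. A *champion* is an active ballot that beats all active ballots of other classes. All champions at $z$ have the same class. Let $f(z)$ predict that class, and let $\varphi(z)$ be the support of the first champion in a fixed order. If there is no champion, return a default class and the empty explanation.

Explanations have at most $\ell d$ features, and a champion is an exact certificate of stability.

**Proposition 3.1.** *If there is a champion at $x$, then $\langle f,\varphi\rangle$ is consistent and stable at $x$.*

*Proof.* Let $\alpha\supseteq\varphi(x)$. A ballot that is active at $x\odot\alpha$ has its support inside $\alpha$, so it is also active at $x$. The chosen champion stays active at $x\odot\alpha$ and gains no new opponents. It is therefore a champion there as well. ∎

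The tournament is what makes the model accurate. If ballots were ranked in a fixed order, one highly ranked wrong ballot could decide the outcome. In a random tournament, a supply of $2^j$ correct ballots typically contains one that beats any given $j/2$ opponents. An error then requires many wrong ballots to be active together, and their small probabilities multiply.

### 3.2 Certifying Full Stability from a Margin

**Theorem 3.2 (Champion Voting).** *Let $\varepsilon=\ln\frac{1+\gamma}{1-\gamma}$. If $x$ is complete and $g_c(x)\ge(1+\gamma)/2$, then the probability over Stages 1 and 2 that $x$ has no champion of class $c$ is at most*
$$2\exp(-\ell^2\varepsilon^2/8)\le 2\exp(-\ell^2\gamma^2/2).$$

The proof is in Appendix A.1. For comparison, Hoeffding's bound for a majority vote among $\ell$ masks is $\exp(-\ell\gamma^2/2)$.

For two classes, the hypothesis says that the confidence gap of $g$ is at least $\gamma$. MuS turns this gap into a *decremental* radius $\gamma/(2\lambda)$, which bounds the number of features that may be removed from the full input [1, Theorem 3.3]. We can now exchange that radius for full stability.

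**Corollary 3.3.** *Consider a two-class MuS model with parameter $\lambda$ whose masks each keep $\lambda n$ features. Fix $0<r<1/(2\lambda)$, $\delta\in(0,1)$, and any distribution on complete inputs whose MuS decremental radius is at least $r$. There is a deterministic explainable model with*
$$|\varphi(x)|\le\frac{n}{2r}\Big(1+\sqrt{2\ln(2/\delta)}\Big)$$
*that agrees with MuS and is fully stable with probability at least $1-\delta$.*

*Proof.* Take $\gamma=2\lambda r$ and $\ell=\lceil\sqrt{2\ln(2/\delta)}/\gamma\rceil$. Then $\ell\lambda n$ is at most the stated size. By Theorem 3.2 and averaging, some outcome of Stages 1 and 2 fails on at most a $\delta$ fraction of inputs. ∎

If $\mathcal D$ is supported on $q$ masks, as in [1], a prediction needs the same $q$ evaluations of $h$ as MuS. There are two limitations: the number of ballots is exponential in $\ell$, and the model chooses its own explanation instead of certifying one supplied by SHAP or LIME.

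## 4 Lower Bounds

We now show that no other approach does substantially better. We consider three questions.

**(Q1) How accurate can a stable model be?** We bound the certified error of all classifiers and attribution methods, in every dimension.

**(Q2) Would a simpler explanation do as well?** We show that rule lists and sufficient reasons need quadratically more features.

**(Q3) What changes when features are weak?** We determine the order of the excess error when the Bayes error is constant.

### 4.1 (Q1) A Dimension-Free Limit on Accuracy

**Theorem 4.1 (Lower bound).** *Let the data be $\varepsilon$-bounded and put $\eta=1/(1+e^\varepsilon)$. For every $n$, every explainable model $\langle f,\varphi\rangle$, and all $r\ge k\ge1$,*
$$\operatorname{err}_{k,r}(f,\varphi)\ \ge\ \frac14\exp\!\Big(-9k^2\,\ln\frac2\eta\,\log_2\frac{2k}\eta\Big).$$

The proof, in Appendix A.2, builds a random partial input on which one of the two classes has no stable explanation left. Counting the remaining explanations would give a bound that deteriorates with $n$. We instead track the probability that a sparse random partial input contains one. Lemma 2.3 lets us halve this probability for one of the classes in each round, and for fixed $\varepsilon$, $O(k\log k)$ rounds suffice. A round may assign a very large number of features, but all except $k$ of them can be absorbed into the noise already present in the data.

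Champion Voting nearly attains this bound.

**Corollary 4.2.** *On $V(n,\theta)$, some model satisfies*
$$\operatorname{err}_{k,\infty}\le3\exp\!\big(-\min\{n,k^2\}\,\theta^2/8\big).$$
*Moreover, fix $r\in[k,\infty]$ and let $e^*$ be the infimum of $\operatorname{err}_{k,r}$ on $V(n,\theta)$ over all $n$ and all models. If $\varepsilon=\ln\frac{1+\theta}{1-\theta}\ge1$, then for an absolute constant $C$,*
$$\frac{k^2\varepsilon^2}{8}-\ln2\ \le\ \ln\frac1{e^*}\ \le\ Ck^2\varepsilon\,(\varepsilon+\ln k).$$

*Proof.* Let $\mathcal D$ keep one uniformly random feature, let $h$ predict its sign, and take $\ell=k$. Then $g_y(x)$ is the fraction of features equal to $y$. With $\gamma=\theta/2$, Hoeffding's inequality gives $g_y(x)\ge(1+\gamma)/2$ except with probability $e^{-n\theta^2/8}$. Theorem 3.2 and averaging give the first claim.

For any $\gamma<\theta$, the margin condition fails with probability tending to zero as $n\to\infty$. Letting $\gamma\uparrow\theta$ gives $e^*\le2e^{-k^2\varepsilon^2/8}$. The remaining inequality follows from Theorem 4.1, since $\ln(2/\eta)\le\varepsilon+\ln4$. ∎

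For strong features, with $\varepsilon\ge\max\{1,\ln k\}$, the optimal exponent is therefore $\Theta(k^2\varepsilon^2)$. For fixed $\theta$ and large $n$, the least explanation size that achieves certified error $\delta$ lies between
$$\Omega\!\left(\sqrt{\frac{\log(1/\delta)}{\log\log(1/\delta)}}\right)\qquad\text{and}\qquad O\!\left(\sqrt{\log(1/\delta)}\right).$$
In particular, the dependence on $\delta$ in Corollary 3.3 is optimal up to a factor $O(\sqrt{\log\log(1/\delta)})$.

### 4.2 (Q2) Rule Lists and Sufficient Reasons

A *sufficient reason* is a set of feature values that forces the prediction for every setting of the remaining features [6].

**Proposition 4.3.** *If a classifier on $\{\pm1\}^n$ has even one sufficient reason of size at most $k$, then its ordinary error on $V(n,\theta)$ is at least $\frac12\big(\frac{1-\theta}2\big)^k$.*

*Proof.* Given the label opposite to the forced prediction, these feature values occur with probability at least $\big(\frac{1-\theta}2\big)^k$. ∎

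This covers models that read $k$ fixed features. It also covers rule lists with at most $k$ conditions per rule, because the first satisfiable rule is a sufficient reason. A majority vote on $k$ fixed features has error $e^{-\Omega(k)}$, so all three approaches need $\Theta(\log(1/\delta))$ features for error $\delta$. It follows that, for fixed $\theta$ and large $k$, *none* of the certified explanations of a near-optimal stable model is a sufficient reason.

### 4.3 (Q3) Weak Features

Theorem 4.1 does not improve substantially as $\varepsilon\to0$, so weak features need a separate argument. On $V(n,\theta)$, let $S=\sum_i x_i$, and for integers $s>0$ put
$$\Delta(s)=\Pr[S=s\mid y=+]-\Pr[S=-s\mid y=+].$$
The Bayes accuracy is $\mathrm{Acc}^*=\frac12+\frac12\sum_{s>0}\Delta(s)$.

**Theorem 4.4 (Weak features).** *Fix $r\in[k,\infty]$, and let $\mathrm{Acc}_k$ be the supremum of $1-\operatorname{err}_{k,r}$ on $V(n,\theta)$. Then*
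$$\sum_{s>0}\Delta(s)\tanh\frac{ks}n\ \le\ 2\,\mathrm{Acc}_k-1\ \le\ \sum_{s>0}\Delta(s)\min\Big\{1,\frac{4ks}n\Big\}\ \le\ 4k\theta .$$
*If $\theta=\beta/\sqrt n$ for fixed $\beta>0$ and $n$ is large, then*
$$\mathrm{Acc}_k-\tfrac12=\Theta_\beta(k/\sqrt n)\quad\text{for } 1\le k\le\sqrt n,$$
$$\mathrm{Acc}^*-\mathrm{Acc}_k=\Theta_\beta(n/k^2)\quad\text{for }\sqrt n\le k\le n/16 .$$

The proof is in Appendix A.3. In this regime a vote among $j$ fixed features has advantage $\Theta_\beta(\sqrt{j/n})$, so $k$ stable features again perform like $k^2$ fixed ones. The bound $4k\theta$, applied with $\theta=2\gamma$ and large $n$, also shows that the factor $n/r$ in Corollary 3.3 is necessary for single-feature masks.

## 5 Related Works

Stability and MuS are due to Xue, Alur and Wong [1]. Jin et al. [2] introduce a probabilistic relaxation and analyze mild smoothing. These works analyze particular certification methods. To our knowledge, the optimal error over all stable models has not been studied before. The information-theoretic limits in [7] concern the number of queries needed to recover an explanation.

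The closest mathematical work is in machine teaching. Stability parallels the collusion-freeness condition of Goldman and Mathias [8], which Kirkpatrick, Simon and Zilles [5] showed to be equivalent to the non-clashing property of [4]. Simon [9] used random tournaments to separate non-clashing teaching from recursive teaching. Those results concern identifying a member of a finite class exactly, and the separation grows with the size of the class.

Two of our ideas go back to Erdős [10]: small sets in a random tournament are dominated by a single vertex, and repeated halving limits how large such sets can be. Contests between short claims also appear in symmetric alternation [11, 12] and in models of debate [13]. In the proof of Theorem 4.1, the reduction to binary features is the randomized response decomposition used in [14]. The final coupling is in the spirit of sprinkling in percolation [15]. The theorem itself resembles the result of Hellman and Cover [16] that finite memory imposes an error floor when likelihood ratios are bounded.

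The construction for Theorem 4.4 is a two-sided version of the random formulas with which O'Donnell and Wimmer [17] approximate majority at width of order $\sqrt n$. By Proposition 4.3, formulas of that kind cannot attain a quadratic error exponent.

## 6 Conclusion

We have bounded what any successor to MuS can achieve with fully stable explanations of size $k$. On noisy votes, the best error exponent is quadratic in $k$ up to a logarithm, however many features are available. A random tournament on the masks of MuS attains the quadratic rate. The bounds match up to constants for very strong features, and for the excess error with weak features.

For fixed $\varepsilon$, we have not closed the gap between $k^2$ and $k^2\log k$. We also do not know whether the quadratic rate is possible for a model that is stable at every input. Our construction leaves rare inputs uncertified and counts them as errors.

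## A Proofs of Main Results

### A.1 Proof of Theorem 3.2

Put $\kappa=\ell\varepsilon$. Since $x$ is complete, a ballot of class $c'$ is active with probability $g_{c'}(x)^\ell$. By Poisson thinning, the number $X$ of active ballots of class $c$ and the number $Y$ of other active ballots are independent Poisson variables. Their means satisfy
$$\mathbb EX\ge\Lambda\Big(\frac{1+\gamma}2\Big)^\ell=e^{\kappa/2},\qquad
\mathbb EY=\Lambda\sum_{c'\ne c}g_{c'}(x)^\ell\le\Lambda\Big(\frac{1-\gamma}2\Big)^\ell=e^{-\kappa/2}.$$
With $j=\lceil\kappa/4\rceil$,
$$\Pr[Y\ge\kappa/4]\le\mathbb E\binom Yj=\frac{(\mathbb EY)^j}{j!}\le e^{-\kappa^2/8}.$$

Now condition on the active ballots of the other classes. Each active ballot of class $c$ independently beats all of them with probability $2^{-Y}$. The number of champions of class $c$ is therefore Poisson with mean $2^{-Y}\mathbb EX$. If $Y<\kappa/4$, this mean is at least
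$$e^{\kappa(1/2-(\ln2)/4)}\ge e^{0.32\kappa}\ge\frac{e^2}4(0.32\kappa)^2\ge\frac{\kappa^2}8,$$
where we used $e^u\ge e^2u^2/4$ for $u\ge0$. In that case there is no such champion with probability at most $e^{-\kappa^2/8}$.

Adding the two failure probabilities gives the first bound. The second follows from $\varepsilon\ge2\gamma$. ∎

### A.2 Proof of Theorem 4.1

Let $\delta=\operatorname{err}_{k,r}(f,\varphi)$, and note that $\eta<1/2$.

**Step 1: Reduction to binary features.** Since $(1-\eta)/\eta=e^\varepsilon$, each
$$\nu_{y,i}=\frac{(1-\eta)\mu_{y,i}-\eta\,\mu_{-y,i}}{1-2\eta}$$
is a probability measure, and $\mu_{y,i}=(1-\eta)\nu_{y,i}+\eta\,\nu_{-y,i}$.

Let $P_y$ be the law on $\{+,-\}^n$ whose coordinates independently equal $y$ with probability $1-\eta$. We can generate an input with label $y$ as follows. Independently draw $a_i^+\sim\nu_{+,i}$ and $a_i^-\sim\nu_{-,i}$ for every $i$, draw $b\sim P_y$, and set $x(b)_i=a_i^{b_i}$.

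The array $(a_i^\pm)$ is independent of $(y,b)$. Fix a value of it for which the conditional certified error is at most $\delta$. With $H_y=\{b:x(b)\in G_y\}$, this gives
$$P_+[b\notin H_+]+P_-[b\notin H_-]\le2\delta. \tag{1}$$

A *partial assignment* gives values in $\{+,-\}$ to some coordinates and leaves the rest blank. We write $A\subseteq B$ if $B$ extends $A$. Let $W(b)$ be the restriction of $b$ to $\varphi(x(b))$. For $b\in H_+\cup H_-$, it assigns at most $k$ coordinates. Wherever $b$ and $b'$ agree, so do $x(b)$ and $x(b')$. Lemma 2.3 therefore implies that
$$\text{no } b\in H_+\text{ and } b'\in H_-\text{ satisfy both } W(b)\subseteq b'\text{ and } W(b')\subseteq b. \tag{2}$$

**Step 2: The potential.** Set
$$L=\log_2(2k/\eta)\ge2,\qquad t=\lceil8kL\rceil\le9kL,\qquad p=\frac{\eta}{4t}.$$
Then $1/p\le18L\,2^L$. Since $1+2\log_2(18L)\le6L$ for $L\ge2$, we obtain
$$1+2k\log_2(1/p)\le k\big(1+2L+2\log_2(18L)\big)\le t. \tag{3}$$

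Let $\pi$ be the law of a random partial assignment in which each coordinate is independently $+$ with probability $p$, $-$ with probability $p$, and blank otherwise. For a partial assignment $\rho$, define
$$\mathcal W_y(\rho)=\{W(b): b\in H_y,\ \rho\subseteq b\},$$
$$E_y(\rho)=\{A: W\subseteq A\text{ for some }W\in\mathcal W_y(\rho)\},\qquad Z_y(\rho)=\pi(E_y(\rho)).$$
Extending $\rho$ can only shrink these sets.

Call $\rho$ *live* if it has an extension in $H_+$ and an extension in $H_-$, and *dead* otherwise. Any fixed $W$ with at most $k$ assigned coordinates is contained in $A\sim\pi$ with probability at least $p^k$. Hence
$$Z_+(\rho)Z_-(\rho)\ge p^{2k}\ \text{ if $\rho$ is live},\qquad Z_+(\rho)Z_-(\rho)=0\ \text{ if $\rho$ is dead}. \tag{4}$$

**Step 3: Halving the potential.** Write $\rho\triangleleft A$ for the assignment that keeps $\rho$ and copies $A$ on the coordinates that $\rho$ leaves blank. We claim that, for any $A$ and $B$, the statements
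$$A\in E_+(\rho\triangleleft B)\qquad\text{and}\qquad B\in E_-(\rho\triangleleft A)$$
cannot both hold.

Suppose they do. Then there are $b\in H_+$ and $b'\in H_-$ with
$$\rho\triangleleft B\subseteq b,\quad W(b)\subseteq A,\qquad \rho\triangleleft A\subseteq b',\quad W(b')\subseteq B.$$
Consider a coordinate $i$ assigned by $W(b)$. If $\rho$ assigns it, then $b'_i=\rho_i=b_i$. Otherwise $b'_i=A_i=b_i$. Thus $W(b)\subseteq b'$. By symmetry $W(b')\subseteq b$, contradicting (2).

Now let $\rho$ be live, and independently draw $A\sim\pi(\cdot\mid E_+(\rho))$ and $B\sim\pi(\cdot\mid E_-(\rho))$. The probabilities of the two disjoint events above sum to at most one, which reads
$$\frac{\mathbb E\,Z_+(\rho\triangleleft B)}{Z_+(\rho)}+\frac{\mathbb E\,Z_-(\rho\triangleleft A)}{Z_-(\rho)}\le1.$$
One of the two ratios is at most $1/2$, and neither $Z_+$ nor $Z_-$ can increase. So there is a class $y(\rho)$ such that the update
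$$\rho\ \leftarrow\ \rho\triangleleft A,\qquad A\sim\pi\big(\cdot\mid E_{y(\rho)}(\rho)\big), \tag{5}$$
multiplies $Z_+Z_-$ by at most $1/2$ in expectation.

Start from the blank assignment and apply (5) for $t$ rounds, doing nothing once $\rho$ is dead. The final assignment $\rho_t$ satisfies $\mathbb E[Z_+(\rho_t)Z_-(\rho_t)]\le2^{-t}$. By (3), (4) and Markov's inequality,
$$\Pr[\rho_t\text{ is live}]\le2^{-t}p^{-2k}\le\tfrac12. \tag{6}$$

**Step 4: Each round forces at most $k$ coordinates.** We describe a way to sample $A$ in (5). List the members of $\mathcal W_{y(\rho)}(\rho)$ as $W_1,W_2,\dots$. First sample the least index $j$ with $W_j\subseteq A$, according to its law under (5). This determines $A$ on the at most $k$ coordinates of $W_j$.

Given $j$, the other coordinates have the product law $\pi$, conditioned on $A$ containing none of $W_1,\dots,W_{j-1}$. Blanking one of these coordinates preserves the condition. Reveal them one at a time, and let $i$ be the next one.

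Fix a sign $v$. Blanking coordinate $i$ maps the admissible outcomes with $A_i=v$ injectively to admissible outcomes with $A_i$ blank. It leaves the revealed coordinates unchanged and multiplies the weight of each outcome by $(1-2p)/p$. Therefore
$$\Pr[A_i=v\mid\text{everything revealed so far}]\le\frac p{1-2p}\le2p. \tag{7}$$

When a coordinate first becomes assigned in $\rho$, call it *forced* if it belongs to that round's $W_j$, and *drawn* otherwise. At most $kt$ coordinates of $\rho_t$ are forced.

**Step 5: Coupling the process with the data.** Take independent uniform variables $U_1,\dots,U_n$ on $[0,1]$. Maintain an interval $I_i$ for each coordinate, initially $[0,1]$.

Suppose that Step 4 reveals $A_i$ at a coordinate outside $W_j$ that is blank in $\rho$. Let $p_+$ and $p_-$ be the two conditional probabilities in (7). Split $I_i$ into its lowest fraction $p_+$, its highest fraction $p_-$, and the middle. Set $A_i$ to $+$, $-$ or blank, respectively, according to the piece that contains $U_i$, and replace $I_i$ by that piece. Make all other random choices with independent auxiliary randomness.

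Let the *history* consist of the sampled indices and the revealed values. By induction over the reveals, the $U_i$ given the history are independent and uniform on their current intervals. In particular, this procedure simulates (5) exactly.

A variable $U_i$ is consulted at most once per round, and never after its coordinate is assigned. By (7), each end piece has length at most $2p$, and $2pt=\eta/2$. At the end of the process:

- a coordinate drawn as $+$ has $U_i\le\eta/2$;
- a coordinate drawn as $-$ has $U_i\ge1-\eta/2$;
- a forced coordinate has $I_i\supseteq(\eta/2,\,1-\eta/2)$.

Define $b^+,b^-\in\{+,-\}^n$ by
$$b_i^+=-\iff U_i>1-\eta,\qquad\qquad b_i^-=+\iff U_i<\eta.$$
Then $b^+\sim P_+$ and $b^-\sim P_-$. Both vectors equal $+$ where $U_i<\eta$, and both equal $-$ where $U_i>1-\eta$. Hence both agree with $\rho_t$ on all drawn coordinates.

They also agree with a forced $+$ when $U_i\in(\eta/2,\eta)$, and with a forced $-$ when $U_i\in(1-\eta,1-\eta/2)$. Given the history, these events are independent, and each has probability at least $\eta/2$. Together with (6), this gives
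$$\Pr\big[\rho_t\text{ is dead},\ \rho_t\subseteq b^+,\ \rho_t\subseteq b^-\big]\ge\tfrac12(\eta/2)^{kt}.$$
On this event, $b^+\notin H_+$ or $b^-\notin H_-$. By (1), we conclude that $2\delta\ge\frac12(\eta/2)^{kt}$. Substituting $t\le9kL$ proves the theorem. ∎

### A.3 Proof of Theorem 4.4

All sums below run over $0<s\le n$ with $s\equiv n\pmod2$. Let $\mu_y$ be the law of $x$ given $y$. Let $a_s$ be the fraction of the slice $\{S=s\}$ that lies in $G_+$, and let $b_s$ be the fraction of $\{S=-s\}$ that lies in $G_-$.

We have $2(1-\operatorname{err}_{k,r})=\mu_+(G_+)+\mu_-(G_-)$, and $G_+$ and $G_-$ are disjoint. An input contributes $\max\{\mu_+(x),\mu_-(x)\}$ to this sum if it lies in the set matching the sign of $S$. Otherwise it contributes at most $\min\{\mu_+(x),\mu_-(x)\}$. The minima sum to $1-\sum_s\Delta(s)$. Hence
$$2(1-\operatorname{err}_{k,r})-1\le\sum_s\Delta(s)(a_s+b_s-1), \tag{8}$$
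with equality when $G_+\cup G_-$ contains all of $\{\pm1\}^n$.

**Upper bound on accuracy.** Draw $x$ uniformly from $\{S=s\}$. Obtain $x'$ by flipping a uniformly random $s$-subset $F$ of its $(n+s)/2$ positive coordinates. Then $x'$ is uniform on $\{S=-s\}$. Given $x'$, the set $F$ is a uniform $s$-subset of its negative coordinates.

If $x\in G_+$ and $x'\in G_-$, then by Lemma 2.3, $F$ meets $\varphi(x)$ or $\varphi(x')$. Given any $x\in G_+$, it meets $\varphi(x)$ with probability at most $2ks/n$. The same holds for $x'\in G_-$. Thus
$$a_s+b_s-1\le\Pr[x\in G_+,\,x'\in G_-]\le\min\{1,4ks/n\}.$$
Substitute this into (8). The bound $4k\theta$ follows from $\sum_s s\Delta(s)=\mathbb E[S\mid y=+]=n\theta$.

**Lower bound on accuracy.** Draw an infinite sequence of independent uniform $k$-tuples of coordinates, with repetition allowed. Predict with the first tuple whose entries are nonzero and all of one sign, and use that tuple as the explanation. If there is none, use a default class.

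Almost surely, every input in $\{\pm1\}^n$ has such a tuple. Masking features outside that tuple cannot make an earlier tuple qualify, so the model is stable at every such input. Moreover,
$$\mathbb Ea_s=\mathbb Eb_s=\frac{(n+s)^k}{(n+s)^k+(n-s)^k}\ge\frac1{1+e^{-2ks/n}}.$$
Therefore $\mathbb E[a_s+b_s-1]\ge\tanh(ks/n)$. Equality in (8) and averaging give a fixed model with the claimed accuracy.

**Asymptotics.** Let $\theta=\beta/\sqrt n$, so that $\varepsilon=\Theta_\beta(n^{-1/2})$. We have $\Delta(s)=\mu_+(S=s)(1-e^{-\varepsilon s})$. By Stirling's formula, the binomial probability $\mu_+(S=s)$ is $O(n^{-1/2})$ for all $s$, and is $\Theta_\beta(n^{-1/2})$ for $s\le\sqrt n$. So $\Delta(s)=O_\beta(s/n)$ always, and $\Delta(s)=\Theta_\beta(s/n)$ for $s\le\sqrt n$.

For $k\le\sqrt n$, the terms with $s\le\sqrt n$ give
$$2\,\mathrm{Acc}_k-1=\Omega_\beta\Big(\sum_{s\le\sqrt n}\frac{ks^2}{n^2}\Big)=\Omega_\beta(k/\sqrt n),$$
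which matches the upper bound $4k\theta$.

For $\sqrt n\le k\le n/16$, we have $2\le n/(8k)\le\sqrt n$. Subtracting our two bounds from $\mathrm{Acc}^*$ gives
$$\frac14\sum_{s\le n/(8k)}\Delta(s)\ \le\ \mathrm{Acc}^*-\mathrm{Acc}_k\ \le\ \sum_s\Delta(s)\,e^{-2ks/n}.$$
The left side is $\Omega_\beta(n/k^2)$. The right side is $O_\beta(n/k^2)$, because $\sum_{j\ge1}je^{-uj}\le u^{-2}$ for $u>0$. ∎
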